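# Polynomial-Time Reconstruction of Large Batches from an Optimal Number of Noisy Linear Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning systems release only sums over a batch of records, such as noisy counts or an aggregated gradient. Classical reconstruction attacks show that such sums can reveal the data. When whole records are unknown, however, these attacks take time exponential in the record length. We determine how many non-adaptive queries are needed to recover $B$ records of $d$ bits with at most $s$ mistakes, when every answer has adversarial error at most $\Delta$. Our bounds match up to constant factors in the number of queries and in $\Delta$. The upper bound uses only counting queries, and its running time is polynomial in $B$, $d$ and the number of queries. For $\Delta=B^\alpha$ with $0<\alpha<1/2$, it improves both the query bound and the mistake bound of compressed sensing by a factor $\log B$. We also construct a model of optimal size for which one normalized gradient, known to constant accuracy, reveals almost the whole batch at every large batch size.

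**Keywords:** reconstruction attacks, linear queries, quantitative group testing, normalized gradient

## 1 Introduction

Let $S\subseteq\mathcal X=\{0,1\}^d$ be an unknown set of at most $B$ records, and let $N=2^d$. An observer chooses functions $\phi_1,\dots,\phi_m:\mathcal X\to[0,1]$ and receives numbers $a_1,\dots,a_m$ with

$$\Big|a_j-\sum_{z\in S}\phi_j(z)\Big|\le\Delta,\qquad j=1,\dots,m. \tag{1}$$

The reconstruction problem is to find a set that differs from $S$ in at most $s$ records. The sums in (1) may be published statistics, pooled tests, or the coordinates of a mini-batch gradient.

Dinur and Nissim [1] studied records that consist of a public identifier and one secret bit. They showed that noise $o(\sqrt B)$ allows efficient recovery of almost all the bits. Later work reduced the number of queries, treated other query classes, and connected the problem to discrepancy [2–5]. These attacks have one unknown per identifier. In attacks on census tables [6] and on gradients [7, 8], the whole record is secret, and the same formulation has $2^d$ unknowns.

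Compressed sensing exploits the sparsity of $S$. It makes $O(\Delta^2)$ mistakes with $O(B\log(N/B))$ queries, by solving a convex program in $N$ variables [9]. Sublinear-time decoders avoid enumerating the domain [10–12], but they also use at least order $B\log(N/B)$ measurements.

Fewer queries suffice when the answers are accurate. For $\Delta=0$, the problem is known as coin weighing or quantitative group testing [13, 14], and the optimal number is $\Theta(B\log(N/B)/\log B)$ [15]. Bshouty [16] attained this number efficiently with adaptive queries. Efficient non-adaptive designs attain it [17], or come within a factor $\log\log B$ of it [18], for exact answers and a typical $S$ in a polynomially large domain. With adversarial noise, Li and Wang [19] gave an efficient design of optimal order for the dense case, in which $S$ is an arbitrary subset of a small domain. To our knowledge, it has remained open what the trade-off among $m$, $\Delta$ and $s$ is for general $B$ and $N$, and whether an efficient attack can attain it.

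We answer both questions, using a method that we call the residual halving attack (RHA). Our results are the following.

- We prove a lower bound on the number of non-adaptive queries. It allows real-valued queries, randomization and unlimited computation.
- RHA matches this bound up to constant factors in $m$ and $\Delta$. It uses $\{0,1\}$-valued queries and runs in time $\mathrm{poly}(B,d,m)$. One draw of its queries works for all datasets and all admissible errors at once.
- The main new ingredient is a matrix that stores many small counts in each Fourier coefficient, with no interference between the coefficients that the decoder reads.
- For a suitable model with $O(B\log(N/B)/\log(1/\rho))$ parameters, a $\rho$-accurate normalized gradient reveals the batch with $O(\rho^2B)$ mistakes. This number of parameters is optimal.

## 2 Preliminaries

Logarithms are to base 2, and we assume $B\le N/4$ throughout. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, and $\oplus$ for the symmetric difference of sets. A *linear query* is a map $\mathcal X\to[0,1]$. It is a *counting query* if its values lie in $\{0,1\}$. We fix the constants

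$$\gamma=2^{-16},\qquad \theta_0=2^{520},$$

which we have not tried to optimize.

**Definition 1 (Attack).** An $(m,\Delta,s)$-attack chooses $m$ linear queries, possibly at random, before it sees any answer. It then outputs a set $\hat S$. For every $S$ with $|S|\le B$ and every answering rule that satisfies (1), it must achieve $|\hat S\oplus S|\le s$ with probability at least $2/3$.

**Definition 2 (Table).** For a map $h$ on a finite set $\mathcal U$ and a vector $\mathbf r\in\mathbb Z^{\mathcal U}$, the table $h[\mathbf r]$ has entries $h[\mathbf r]_a=\sum_{z:h(z)=a}r_z$.

**Definition 3 (Spreading family).** Maps $h_1,\dots,h_D$ on $\mathcal U$ are $k$-spreading if every $U\subseteq\mathcal U$ with $|U|\le2k$ satisfies

$$\sum_{j=1}^D\big(|U|-|h_j(U)|\big)\le\gamma kD.$$

This is an additive form of lossless expansion. The next two lemmas are standard facts about expanders, in the form that we need.

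**Lemma 1.** *Let $|\mathcal U|\ge4k$. Let $h_1,\dots,h_D:\mathcal U\to[q]$ be independent random maps, each uniform and $2k$-wise independent. If*

$$\gamma D\log\frac{\gamma q}{11k}\ge6\log\frac{|\mathcal U|}{k},$$

*then they are $k$-spreading with probability at least $1-64^{-k}$.*

Appendix A contains the proof. Our domains and ranges have sizes that are powers of two. Random polynomials over a binary field therefore give such maps, with sampling and evaluation time $\mathrm{poly}(k,\log|\mathcal U|,\log q)$.

**Lemma 2.** *Let $h_1,\dots,h_D$ be $k$-spreading, and let $\mathbf r\in\mathbb Z^{\mathcal U}$ have support $R$ with $|R|\le k$. Suppose that sets $Y_j$ satisfy $\sum_j|Y_j\oplus\operatorname{supp}h_j[\mathbf r]|\le\epsilon kD$. Let $T$ be the set of all $z$ such that $h_j(z)\in Y_j$ for at least $D/2$ indices $j$. Then*

$$\min\{k,|T\oplus R|\}\le(4\gamma+2\epsilon)k.$$

Appendix B contains the proof.

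## 3 Relationship between Noise Level and Number of Queries

We first identify the limits of any attack, because they indicate how an optimal one should be built. Define

$$\mu(k,\Delta)=\frac{k\log(N/k)}{\log(2+k/\Delta^2)}\,2^{\Delta^2/k},\qquad \mathcal M(\Delta)=\mu(B,\Delta)+\mu(s,\Delta). \tag{2}$$

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $s$ be an integer with $1\le s\le B/8$. Every $(m,\Delta,s)$-attack satisfies*

$$m\ge c\,\mu(k,\Delta)\qquad\text{for each integer }k\in[8s,B],$$

*and the bound for a given $k$ holds even under the promise $|S|=k$. In particular, $m\ge c\,\mathcal M(\Delta/3)/2$. Moreover, no attack exists if $s\le\Delta-1/2$.*

The proof is in Appendix C. It uses the entropy method of [13, 20].

A set of $k$ records holds about $k\log(N/k)$ bits, and a query on it fluctuates by about $\sqrt k$. If $\sqrt k\gg\Delta$, an optimal attack must therefore extract about $\log(k/\Delta^2)$ bits from each answer. If $\sqrt k\ll\Delta$, it must rely on rare large fluctuations. Both situations can occur in one instance, since the number of wrongly reconstructed records has to fall from $B$ to $s$.

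## 4 The Residual Halving Attack

RHA maintains an estimate $\hat S$ and works through the scales

$$k_0=B,\qquad k_{i+1}=\lfloor k_i/2\rfloor.$$

At scale $k$, the residual $\mathbf 1_S-\mathbf 1_{\hat S}$ has at most $k$ nonzero entries. A procedure Read estimates several hash tables of this residual from the answers. A procedure Locate then approximates the support of the residual from those tables.

Let $q=q(k)$ be the least power of two that is at least $22k/\gamma$.

**Lemma 3 (Locate).** *Let $1\le k\le N/4$. One can sample maps $h_1,\dots,h_D:\mathcal X\to[q]$, with $D=O(\log(N/k))$, such that the following holds with probability at least $1-2\cdot64^{-k}$. For every $\mathbf r\in\mathbb Z^{\mathcal X}$ whose support $R$ has size at most $k$, and all sets $Y_j\subseteq[q]$ with*

$$\sum_{j=1}^D|Y_j\oplus\operatorname{supp}h_j[\mathbf r]|\le\gamma kD, \tag{3}$$

*the procedure $\mathrm{Locate}(Y_1,\dots,Y_D)$ returns $\hat R$ with $|\hat R\oplus R|\le k/2$. Sampling the maps, evaluating them and running Locate take time $\mathrm{poly}(k,d)$.*

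The construction and its proof are in Appendix D. The procedure Read and its matrix $\Phi$, which has $q$ columns and entries in $\{0,\pm1\}$, are given in Section 5.

---

**Algorithm 1: RHA**

*Queries.* For each scale $k=k_i>s$:

1. Draw $h_1,\dots,h_D$ from Lemma 3.
2. If $k/\Delta^2\ge\theta_0$, take $\Phi$ from Lemma 4 with $\theta=k/\Delta^2$. Otherwise take $\Phi$ from Lemma 5 with $F=2\Delta$.
3. For every $j$ and every row $u$ of $\Phi$, ask the counting queries $\mathbf 1[\Phi_{u,h_j(z)}=1]$ and $\mathbf 1[\Phi_{u,h_j(z)}=-1]$. The first answer minus the second is entry $u$ of a vector $\mathbf y_j$.

*Decoding.* Set $\hat S=\emptyset$. For each scale in decreasing order, using the maps and answers of that scale:

4. Compute $\hat{\mathbf c}_j=\mathrm{Read}(\mathbf y_j-\Phi\,h_j[\mathbf 1_{\hat S}])$ for $j=1,\dots,D$.
5. Set $\hat S\leftarrow\hat S\oplus\mathrm{Locate}(\operatorname{supp}\hat{\mathbf c}_1,\dots,\operatorname{supp}\hat{\mathbf c}_D)$.

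Return $\hat S$.

---

### 4.1 Comparison with sparse recovery

The halving loop comes from sublinear-time sparse recovery. So does the device of splitting a record into pieces that are linked along an expander [10, 11]. Lemma 3 is a variant of the identification steps in those papers. We reassemble the pieces with one semidefinite program, adapting the argument of Arora et al. [21] for unique games on expanders.

Measuring each table entry separately would cost order $k\log(N/k)$ queries at scale $k$, and noise $\Delta\ge1$ could hide every isolated record. The optimal trade-off comes from how the tables are read.

### 4.2 Comparison with coin weighing

Detecting matrices store several bounded integers as the digits of one number [14], and Bshouty [16] described them through Fourier coefficients. Soleymani and Javidi [18] applied such a matrix after distributing the items into bins.

The classical matrices are triangular: the decoder must subtract each recovered coefficient exactly before it reads the next. One overloaded bin or one noisy coefficient can thus corrupt many others. Our matrix is diagonal on a set containing at least half of all frequencies, so both kinds of damage stay local.

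## 5 Reconstruction Analysis

### 5.1 Small noise

The following lemma reads $\Omega(\log\theta)$ table entries per answer.

**Lemma 4.** *Let $\theta_0\le\theta\le k$. In time $\mathrm{poly}(k)$ one can construct $\Phi\in\{0,\pm1\}^{m_0\times q}$, with $m_0=O(k/\log\theta)$, that has the following property. For every $\mathbf c\in\mathbb Z^q$ with $\|\mathbf c\|_1\le k$ and every $\mathbf e\in\mathbb R^{m_0}$, a polynomial-time procedure $\mathrm{Read}(\Phi\mathbf c+\mathbf e)$ returns $\hat{\mathbf c}$ with*

$$\|\hat{\mathbf c}-\mathbf c\|_0\le\frac{\gamma k}{2}+\theta^{1/8}\,\frac{\|\mathbf e\|^2}{m_0}.$$

The proof is in Appendix E. As in [3], the noise is controlled through Parseval's identity.

### 5.2 Large noise

For larger noise we apply the linear program of [1] to each table.

**Lemma 5.** *Let $F>0$ and $\gamma k\ge12F$. There is $m_0=k\,2^{O(1+F^2/k)}$ such that a uniformly random $\Phi\in\{\pm1\}^{m_0\times q}$ has the following property with probability at least $1-64^{-k}$. For all $\mathbf c\in\mathbb Z^q$ and $\|\mathbf e\|_\infty\le F$, a polynomial-time procedure $\mathrm{Read}(\Phi\mathbf c+\mathbf e)$ returns $\hat{\mathbf c}$ with $\|\hat{\mathbf c}-\mathbf c\|_0\le\gamma k$.*

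The proof is in Appendix F.

### 5.3 Query complexity

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\Delta\ge1$, and let $s$ be an integer with $C\Delta\le s\le B$. RHA asks*

$$m\le C\,\mathcal M(C\Delta)$$

*non-adaptive counting queries and runs in time $\mathrm{poly}(B,d,m)$. With probability at least $1-64^{-s}$ over the queries, it achieves $|\hat S\oplus S|\le s$ simultaneously for all $S$ with $|S|\le B$ and all answers that satisfy (1).*

The proof is in Appendix G. Theorems 1 and 2 differ only by constant factors in $m$ and $\Delta$. Three special cases follow.

**Corollary 1.** *Let $\Delta\ge1$.*

1. *If $\max\{C\Delta,\Delta^2\}\le s\le B/8$, the least number of queries of any attack is*
$$\Theta\!\left(\frac{B\log(N/B)}{\log(2+B/\Delta^2)}\right),$$
*and RHA attains it in time $\mathrm{poly}(B,d)$.*
2. *Let $\Delta=B^\alpha$ for a fixed $0<\alpha<1/2$, and let $B$ be large. RHA makes $O(\Delta^2/\log B)$ mistakes with $O(B\log(N/B)/\log B)$ queries. Every attack with $s\le B/8$ needs this order of queries. Every attack with $O(B\log(N/B))$ queries has $s=\Omega(\Delta^2/\log B)$.*
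3. *Let $s=\lfloor B/100\rfloor\ge C\Delta$. An attack with $\mathrm{poly}(B,d)$ queries exists if and only if $\Delta=O(\sqrt{B\log(Bd)})$. In that case RHA runs in time $\mathrm{poly}(B,d)$.*

The calculations are in Appendix H, and Table 1 summarizes the second case.

**Table 1.** Guarantees for $\Delta=B^\alpha$ with fixed $0<\alpha<1/2$.

| | Queries | Mistakes | Time |
|---|---|---|---|
| $\ell_1$ minimization [9] | $O(B\log(N/B))$ | $O(\Delta^2)$ | $\mathrm{poly}(2^d)$ |
| RHA | $O(B\log(N/B)/\log B)$ | $O(\Delta^2/\log B)$ | $\mathrm{poly}(B,d)$ |
| Lower bounds of Corollary 1 | $\Omega(B\log(N/B)/\log B)$ | $\Omega(\Delta^2/\log B)$ | unrestricted |

**Remark 1.** The query bound in Table 1 is optimal even for adaptive attacks. An answer rounded to an integer takes at most $B+1$ values, and inequality (4) in Appendix C does not use non-adaptivity.

## 6 A Normalized Gradient Reveals the Batch at Constant Precision

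Normalized gradient methods use only the direction of the mini-batch gradient [23], and this direction is also what the empirical attack of [7] tries to match. Let $f_z(\mathbf w)$ be the loss on record $z$, where $\mathbf w\in\mathbb R^p$, and let $\mathbf g=\sum_{z\in S}\nabla f_z(\mathbf w)$. As in [8], the observer chooses the model. It then sees one vector $\mathbf v$ with

$$\Big\|\mathbf v-\frac{\mathbf g}{\|\mathbf g\|}\Big\|\le\rho.$$

**Theorem 3.** *Let $B^{-1/2}\le\rho\le\theta_0^{-1/2}$. One can sample a model $f_z(\mathbf w)=\langle\psi(z),\mathbf w\rangle$, with $\psi(z)\in[-1,1]^p$ and*

$$p=O\!\left(\frac{B\log(N/B)}{\log(1/\rho)}\right),$$

*that has the following property. For each batch $S$ of exactly $B$ records, with probability at least $0.9$ over the model, every admissible $\mathbf v$ is decoded to a set $\hat S$ with $|\hat S\oplus S|\le\theta_0\rho^2B$. Sampling, evaluation and decoding take time $\mathrm{poly}(B,d)$.*

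*Conversely, any random model that allows recovery with at most $B/8$ mistakes in this sense has $p=\Omega(B\log(N/B)/\log(1/\rho))$.*

The proof is in Appendix I.

**Remark 2.** A unit vector can be stored to accuracy $\rho$ with $O(\log(1/\rho))$ bits per coordinate. A constant number of bits per coordinate therefore reveals 99% of the batch, however large $B$ is.

Without normalization, the same number of bits can reveal far less. Suppose that per-record gradients lie in $[-1,1]^p$ and that their average is known to within $\rho\ge B^{-1/2}$ in each coordinate. This is (1) with $\Delta=\rho B/2$. By Theorem 1, recovery with at most $B/8$ mistakes then requires $p=\Omega(2^{\rho^2B/4})$.

## 7 Conclusion

We determined the non-adaptive query complexity of reconstructing a set of records from adversarially perturbed sums, up to constant factors in the number of queries and in the noise level. Counting queries and polynomial-time decoding suffice to attain it, even when the domain is exponentially large. The results are asymptotic and their constants are large. They also assume distinct records and an observer who designs the queries. We have not determined the adaptive complexity at all noise levels.

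## Appendix A: Proof of Lemma 1

The sum in Definition 3 is nondecreasing in $U$, so it suffices to treat $|U|=2k$. Fix such a set and reveal the values $h_j(z)$ one at a time. Each repeats an earlier value of the same map with conditional probability at most $2k/q$.

The number of repeats is thus dominated by a binomial variable of mean $4k^2D/q$. By the Chernoff bound, it exceeds $\gamma kD$ with probability at most

$$\Big(\frac{4ek}{\gamma q}\Big)^{\gamma kD}\le\Big(\frac{|\mathcal U|}{k}\Big)^{-6k}.$$

There are at most $(e|\mathcal U|/(2k))^{2k}\le(|\mathcal U|/k)^{3k}$ sets $U$. A union bound gives failure probability at most $(|\mathcal U|/k)^{-3k}\le64^{-k}$. ∎

## Appendix B: Proof of Lemma 2

Choose $W\subseteq T\oplus R$ with $|W|=\min\{k,|T\oplus R|\}$, and put $U=R\cup W$. Call $(z,j)\in U\times[D]$ *isolated* if no other element of $U$ has the value $h_j(z)$. A cell with $t\ge2$ elements contains $t\le2(t-1)$ non-isolated pairs. Hence at most $2\gamma kD$ pairs are not isolated.

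For an isolated pair, entry $h_j(z)$ of $h_j[\mathbf r]$ equals $r_z$. It is therefore nonzero exactly when $z\in R$.

For each $z\in W$, the statements "$h_j(z)\in Y_j$" and "$z\in R$" disagree for at least $D/2$ indices $j$. Each isolated pair of this kind gives a different element of one of the sets $Y_j\oplus\operatorname{supp}h_j[\mathbf r]$. Thus $|W|D/2\le2\gamma kD+\epsilon kD$. ∎

## Appendix C: Proof of Theorem 1

**Information needed.** Fix $k\in[8s,B]$ and let $n=\lfloor N/k\rfloor\ge4$. Take $k$ disjoint classes of $n$ records each. Form $S$ by choosing one uniform record from each class, independently.

Two such sets that are both within distance $s$ of a fixed $\hat S$ differ in at most $s\le k/8$ classes. A fixed output therefore succeeds with probability at most

$$2^kn^{k/8}n^{-k}\le n^{-3k/8}.$$

Let $\omega$ denote the coins of the attack and $O$ its observations. The success probability is at least $1/2$, so Fano's inequality gives

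$$H(O\mid\omega)\ge I(S;\hat S)\ge\frac3{16}k\log n-1\ge\frac1{16}k\log\frac Nk. \tag{4}$$

The last step uses $k\log n\ge16$ and $n\ge\sqrt{N/k}$.

**Information in one answer.** Condition on $\omega$, which fixes all the queries. For a query $\phi$, let $X=\sum_{z\in S}\phi(z)$, and let $Z$ be an integer nearest to $(X-\mathbb EX)/(2\Delta)$. The answer $\mathbb EX+2\Delta Z$ satisfies (1).

Put $b=\mathbb E|Z|$. Among distributions on the nonnegative integers with a given mean, the geometric one has the largest entropy. Adding the cost of the sign gives

$$H(Z)\le\log(1+b)+b\log(1+1/b)+\min\{1,b\}.$$

This is at most $\log(1+b)+3$, and it is $O(\sqrt b)$ for $b\le1$.

Since $|Z|\le|X-\mathbb EX|/\Delta$ and $\operatorname{Var}X\le k/4$, we always have $b\le\sqrt k/(2\Delta)$. If $\Delta^2\ge k$, Hoeffding's inequality also gives

$$b=\sum_{j\ge1}\Pr(|Z|\ge j)\le\sum_{j\ge1}2e^{-2j^2\Delta^2/k}\le3e^{-2\Delta^2/k}.$$

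Using the first bound when $\Delta^2<k$ and the second otherwise, we obtain

$$H(Z)=O\big(\log(2+k/\Delta^2)\,2^{-\Delta^2/k}\big).$$

Subadditivity of entropy and (4) now give $m\ge c\,\mu(k,\Delta)$.

**The remaining claims.** The function $\mu$ is increasing in $\Delta$, and $k\log(N/k)$ is increasing for $k\le N/4$. Hence $\mu(B,\Delta)\ge\mu(B,\Delta/3)$ and $\mu(8s,\Delta)\ge\mu(s,\Delta/3)$. Averaging the bounds for $k=B$ and $k=8s$ gives $m\ge c\,\mathcal M(\Delta/3)/2$.

Finally, suppose $\Delta\ge s+1/2$, and take a set $S'$ of $2s+1$ records. The answers $\frac12\sum_{z\in S'}\phi_j(z)$ are valid for both $\emptyset$ and $S'$. No output is within distance $s$ of both, so the success probability is at most $1/2$ on one of them. ∎

## Appendix D: Proof of Lemma 3

If $N<k^2$, apply Lemma 1 on $\mathcal X$ with $D=\lceil6\gamma^{-1}\log(N/k)\rceil$. Compute the set $T$ of Lemma 2 by enumeration and return it. It satisfies $|T\oplus R|\le6\gamma k$.

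From now on assume $N\ge k^2$, so that $d\le2\log(N/k)$.

**Step 1: The maps.** Let $Q$ be the least power of two that is at least $(11kd/\gamma)^2$. Let $L$ be the least perfect square that is at least $\max\{4,12d/(\gamma\log Q)\}$. Then $L\le48d/\gamma\le Q$. We use three ingredients.

- *A code.* Let $\mathrm{enc}:\mathcal X\to\mathbb F_Q^L$ be an injective encoding into the Reed–Solomon code of dimension $\lfloor L/2\rfloor$. This code corrects $L/4$ errors in polynomial time.
- *Names.* Draw $g_1,\dots,g_L:\mathcal X\to\mathbb F_Q$ as in Lemma 1. Its hypothesis holds because $\gamma Q/(11k)\ge\sqrt Q$.
- *An expander.* Let $P$ be the normalized adjacency matrix of the 8-regular Margulis–Gabber–Galil graph on $L$ vertices. It is symmetric and stochastic, and its second eigenvalue is at most $5\sqrt2/8<0.9$ [24, Theorem 8.2].

The eigenvalue bound implies that all unit vectors $\mathbf w_1,\dots,\mathbf w_L$ satisfy

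$$\frac1{L^2}\sum_{l,l'}\big(1-\langle\mathbf w_l,\mathbf w_{l'}\rangle\big)\le\frac{10}{L}\sum_{l,l'}P_{ll'}\big(1-\langle\mathbf w_l,\mathbf w_{l'}\rangle\big). \tag{5}$$

Let $\Sigma=\mathbb F_Q^{10}$. The *piece* $\pi_l(z)\in\Sigma$ lists $\mathrm{enc}(z)_l$, its *own name* $g_l(z)$, and the name $g_{l'}(z)$ for each neighbor $l'\ne l$. Unused positions are zero. Whenever $(g_l)$ is $k$-spreading, so is $(\pi_l)$.

Draw $f_1,\dots,f_{D'}:\Sigma\to[q]$ as in Lemma 1, with $D'=\lceil6\gamma^{-1}\log|\Sigma|\rceil$. The required maps are the compositions $f_j\circ\pi_l$. Their number is

$$D=LD'=O(d+\log Q)=O(d).$$

With probability at least $1-2\cdot64^{-k}$, both $(g_l)$ and $(f_j)$ are $k$-spreading. We assume this for the rest of the proof.

**Step 2: Recovering most pieces.** Write $R_l=\operatorname{supp}\pi_l[\mathbf r]$, and note that $(f_j\circ\pi_l)[\mathbf r]=f_j[\pi_l[\mathbf r]]$. Let $\epsilon_lkD'$ be the part of the sum in (3) that belongs to index $l$. The average of the $\epsilon_l$ is at most $\gamma$.

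For each $l$, enumerate $\Sigma$ to compute the set $T_l$ of Lemma 2 for the family $(f_j)$. Put $\Lambda_l=T_l$ if $|T_l|\le2k$, and $\Lambda_l=\emptyset$ otherwise.

If $|T_l\oplus R_l|\le k$, then $\Lambda_l=T_l$. In every case $|\Lambda_l\oplus R_l|\le3k$. Thus $|\Lambda_l\oplus R_l|\le3\min\{k,|T_l\oplus R_l|\}$, and Lemma 2 gives

$$\sum_l|\Lambda_l\oplus R_l|\le\sum_l3(4\gamma+2\epsilon_l)k\le18\gamma kL. \tag{6}$$

Let $T$ be the set of records $z$ such that $\pi_l(z)\in\Lambda_l$ for at least $L/2$ indices $l$. Applying Lemma 2 to $(\pi_l)$ gives $|T\oplus R|\le40\gamma k$.

Membership in $T$ can be tested in polynomial time. It therefore suffices to compute a polynomial-size list $\mathcal C$ with $|R\setminus\mathcal C|\le k/4$. The output $\hat R=\mathcal C\cap T$ then makes at most $40\gamma k+k/4\le k/2$ mistakes.

**Step 3: A graph on the pieces.** Let $V_l$ consist of the vertices $(l,\sigma)$ such that $\sigma\in\Lambda_l$ and no other element of $\Lambda_l$ has the same own name. Let $V=\bigcup_lV_l$.

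For $v\in V_l$ and $v'\in V_{l'}$ with $P_{ll'}>0$, set $A_{vv'}=P_{ll'}$ if the two pieces agree on the name for $l$ and on the name for $l'$. All other entries of $A$ are zero. The matrix $A$ is symmetric. Its row sums are at most 1, because the own names within each $V_{l'}$ are distinct.

Call $(l,z)\in[L]\times R$ *good* if no other element of $R$ has the name $g_l(z)$ and $(l,\pi_l(z))\in V_l$. Otherwise call it *bad*. Distinct good pairs give distinct vertices. Call a vertex *spurious* if it does not come from a good pair.

As in Appendix B, at most $2\gamma kL$ pairs have a shared name. If a bad pair has an unshared name, then $\Lambda_l\oplus R_l$ contains a piece with that own name. By (6), there are at most $20\gamma kL$ bad pairs.

A spurious vertex either has its piece in $\Lambda_l\setminus R_l$ or comes from a pair with a shared name. Hence there are also at most $20\gamma kL$ spurious vertices.

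**Step 4: The candidate list.** Consider the semidefinite program

$$\min_G\ \sum_{v,v'\in V}A_{vv'}(1-G_{vv'})\qquad\text{subject to}\quad G\succeq0,\quad G|_{V_l\times V_l}=I\ \text{ for all }l.$$

Its feasible points are the Gram matrices of unit vectors that are orthonormal within each $V_l$.

To bound its value, assign one basis vector to each $z\in R$ and give it to the vertices of all good pairs $(l,z)$. Give each spurious vertex a new basis vector. This assignment is feasible. Adjacent non-spurious vertices come from the same record, so only terms with a spurious endpoint contribute. The value is therefore at most $40\gamma kL$.

The feasible set is bounded, and within its affine hull it contains the Frobenius unit ball around $I$. Hence the ellipsoid method finds a feasible $G$ of value at most $41\gamma kL$ in polynomial time.

For every $v\in V$, form a word in $\mathbb F_Q^L$. At position $l$, use the code symbol of a vertex $v'\in V_l$ that maximizes $G_{vv'}$, or zero if $V_l$ is empty. Decode this word and add the resulting record, if there is one, to $\mathcal C$. Then $|\mathcal C|\le|V|\le2kL$.

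**Step 5: The list contains most records.** Fix unit vectors with Gram matrix $G$. For $z\in R$, let $\mathbf w_l^z$ be the vector of $(l,\pi_l(z))$ if $(l,z)$ is good. Otherwise let it be a new unit vector orthogonal to all the others. Define

$$\mathcal E_z=\frac1L\sum_{l,l'}P_{ll'}\big(1-\langle\mathbf w^z_l,\mathbf w^z_{l'}\rangle\big).$$

In $L\sum_z\mathcal E_z$, the terms with two good pairs are distinct terms of the objective, all of whose terms are nonnegative. They contribute at most $41\gamma kL$. The terms with a bad pair contribute at most $2\cdot20\gamma kL$. Thus $\sum_z\mathcal E_z\le81\gamma k$, and all but at most $k/4$ records of $R$ satisfy $\mathcal E_z\le324\gamma$.

Fix such a record $z$. By (5), some index $l_0$ satisfies

$$\frac1L\sum_l\big(1-\langle\mathbf w^z_{l_0},\mathbf w^z_l\rangle\big)\le3240\gamma.$$

Since $4\cdot3240\gamma<1/4$, Markov's inequality shows that $\langle\mathbf w^z_{l_0},\mathbf w^z_l\rangle\ge3/4$ for at least $3L/4\ge3$ indices $l$. The vector of a bad pair is orthogonal to all others. Hence $(l_0,z)$ is good, and so is $(l,z)$ for each of these indices.

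Let $v=(l_0,\pi_{l_0}(z))$. Bessel's inequality gives $\sum_{v'\in V_l}G_{vv'}^2\le1$, so an entry of at least $3/4$ is the unique maximum in its block. The word formed from $v$ therefore agrees with $\mathrm{enc}(z)$ in at least $3L/4$ positions, and $z\in\mathcal C$. ∎

## Appendix E: Proof of Lemma 4

Let $M=2^{20}$ and $J=\lfloor(\log\theta)/520\rfloor\ge1$. Let $m_0=2^\nu$ be the least power of two that is at least $2q/J$. Then $m_0=O(k/\log\theta)$. Also $m_0\ge k/\log k\ge\sqrt k$, which gives $\nu\ge260J$.

**Step 1: Frequencies that do not interfere.** Write $|a|$ for the Hamming weight of $a\in\mathbb F_2^\nu$, and let

$$\mathcal G=\{a:0.45\nu\le|a|\le0.55\nu\}.$$

Chebyshev's inequality gives $|\mathcal G|\ge(1-100/\nu)2^\nu\ge2^{\nu-1}$. We claim that each $a\in\mathcal G$ has a subspace $W_a$ of dimension at least $20J$ such that

$$(a+W_a)\cap\mathcal G=\{a\}. \tag{7}$$

Build $W_a$ greedily from vectors supported inside the support of $a$, keeping every nonzero weight above $\nu/10$. Since $\nu/10\le|a|/4$, a Hamming ball of radius $\nu/10$ in this space has fewer than $2^{0.82|a|}$ points. While the dimension is at most $0.18|a|$, some vector is thus at distance more than $\nu/10$ from the whole subspace, and we add it.

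The final dimension exceeds $0.18\cdot0.45\nu>\nu/13\ge20J$. Every nonzero $w\in W_a$ satisfies $|a+w|=|a|-|w|<0.45\nu$, which proves (7). The construction takes time $2^{O(\nu)}=\mathrm{poly}(k)$.

**Step 2: The matrix.** Since $|\mathcal G|J\ge q$, we may pad $\mathbf c$ with zeros and index it by pairs $(a,i)$ with $a\in\mathcal G$ and $0\le i<J$. Choose a subspace $W_{a,i}\subseteq W_a$ of dimension $20(J-1-i)$. For $u\in\mathbb F_2^\nu$, define

$$\Phi_{u,(a,i)}=(-1)^{a\cdot u}\,\mathbf 1[u\in W_{a,i}^\perp].$$

For $\mathbf y\in\mathbb R^{m_0}$, write $\tilde y(a)=2^{-\nu}\sum_uy_u(-1)^{a\cdot u}$. The transform of column $(a,i)$ equals $M^{i-J+1}$ on $a+W_{a,i}$ and vanishes elsewhere. By (7), for $\mathbf y=\Phi\mathbf c+\mathbf e$ and every $a\in\mathcal G$,

$$M^{J-1}\tilde y(a)=Z_a+M^{J-1}\tilde e(a),\qquad\text{where } Z_a=\sum_{i=0}^{J-1}M^ic_{a,i}.$$

Read rounds the left side to an integer. It returns, as $\hat c_{a,0},\dots,\hat c_{a,J-1}$, the $J$ lowest base-$M$ digits of that integer, with digits taken in $[-M/2,M/2)$.

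**Step 3: Mistakes caused by noise.** Parseval's identity gives $\sum_a\tilde e(a)^2=\|\mathbf e\|^2/m_0$. Rounding can miss $Z_a$ only if $M^{J-1}|\tilde e(a)|\ge1/2$, and each such frequency holds $J$ entries. The number of entries affected is at most

$$4JM^{2J-2}\,\frac{\|\mathbf e\|^2}{m_0}\le M^{3J}\,\frac{\|\mathbf e\|^2}{m_0}\le\theta^{1/8}\,\frac{\|\mathbf e\|^2}{m_0}.$$

**Step 4: Mistakes caused by carries.** Suppose that $Z_a$ is recovered. The digits then satisfy

$$c_{a,i}+t_i=\hat c_{a,i}+Mt_{i+1},\qquad t_0=0,$$

where $t_{i+1}$ is an integer nearest to $(c_{a,i}+t_i)/M$. Hence $|t_{i+1}|\le2(|c_{a,i}|+|t_i|)/M$. Summing over $i$ and using $M\ge4$ gives

$$\sum_{i=1}^J|t_i|\le\frac4M\sum_{i=0}^{J-1}|c_{a,i}|.$$

Digit $i$ is wrong only if $t_i$ or $t_{i+1}$ is nonzero. Over all frequencies, carries thus cause at most $8\|\mathbf c\|_1/M\le\gamma k/2$ mistakes. Adding the bound of Step 3 completes the proof. ∎

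## Appendix F: Proof of Lemma 5

Let $t=\lceil\gamma k\rceil$ and $K=\lfloor128F^2/t\rfloor+1$. Since $t\ge12F$, we have $K\le t$. Call $\mathbf w\in\mathbb R^q$ *large* if at least $t$ of its entries have absolute value at least $1/2$. We first show that, for large $\mathbf w$ and uniform $\mathbf a\in\{\pm1\}^q$,

$$\Pr\big(\langle\mathbf a,\mathbf w\rangle>2F\big)\ge\epsilon:=2^{-4K-1}. \tag{8}$$

We use the blocking argument of [22]. Split $t$ such entries into $K$ groups, each of size at least $t/(2K)$. The signed sum $X$ over one group is symmetric, has variance $v\ge t/(8K)$, and satisfies $\mathbb EX^4\le3v^2$. The Paley–Zygmund inequality gives $\Pr(X\ge\sqrt v/2)\ge3/32$.

The groups are independent, and the sum over all other entries is nonnegative with probability at least $1/2$. With probability at least $\frac12(3/32)^K$, the total is therefore at least $\sqrt{Kt/32}>2F$. This proves (8).

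The $\epsilon$-net theorem [25] states that, for a class of VC dimension $n$, an independent sample of size $O(\epsilon^{-1}(n\log(1/\epsilon)+\log(1/\delta)))$ meets every member of probability at least $\epsilon$, except with probability $\delta$. Apply it to halfspaces in $\mathbb R^q$, with $n=q+1$ and $\delta=64^{-k}$. With $m_0=k\,2^{O(1+F^2/k)}$ rows, every large $\mathbf w$ then has $\|\Phi\mathbf w\|_\infty>2F$.

Given $\mathbf y=\Phi\mathbf c+\mathbf e$, Read finds a real vector $\mathbf c'$ with $\|\Phi\mathbf c'-\mathbf y\|_\infty\le F$ and rounds it to integers. This linear program is feasible because $\mathbf c$ is a solution. We have $\|\Phi(\mathbf c'-\mathbf c)\|_\infty\le2F$, so $\mathbf c'-\mathbf c$ is not large. At most $t-1\le\gamma k$ entries are rounded incorrectly. ∎

## Appendix G: Proof of Theorem 2

**Correctness.** Take $C\ge24/\gamma$, so that the hypothesis of Lemma 5 holds with $F=2\Delta$ at every scale $k>s$. The scales are distinct integers. Hence all the random objects have their stated properties except with probability $\sum_{k>s}3\cdot64^{-k}\le64^{-s}$. These properties hold for all inputs, so it does not matter that the residuals and errors depend on the queries.

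Suppose that $|S\oplus\hat S|\le k$ when scale $k$ begins, as is true for $k=B$. Let $\mathbf r=\mathbf 1_S-\mathbf 1_{\hat S}$. The input of Read is $\Phi h_j[\mathbf r]+\mathbf e_j$, where $\|h_j[\mathbf r]\|_1\le k$ and $\|\mathbf e_j\|_\infty\le2\Delta$.

If Lemma 5 is used, each table has at most $\gamma k$ wrong entries. If Lemma 4 is used, then $\theta=k/\Delta^2\le k$, and each table has at most

$$\frac{\gamma k}2+4\Delta^2\theta^{1/8}=\frac{\gamma k}2+4k\theta^{-7/8}\le\gamma k$$

wrong entries. Thus (3) holds in both cases. By Lemma 3, the updated estimate has at most $\lfloor k/2\rfloor$ mistakes. By induction, the final estimate has at most $s$.

**Number of queries.** Scale $k$ uses $2Dm_0$ queries. Lemma 5 is used only when $\log(2+k/\Delta^2)=O(1)$. In both cases, then, $2Dm_0=O(\mu(k,\Delta'))$, where $\Delta'=C_1\Delta$ for an absolute constant $C_1\ge1$.

Write $\mu(k,\Delta')=\beta(k)\,2^{\Delta'^2/k}$. For $k\le k'\le B$ and $t=k'/k$, we have

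$$\beta(k)\le\frac{(1+\log t)^2}{t}\,\beta(k'),\qquad\beta(k')\le t\,\beta(k). \tag{9}$$

The first inequality holds because each of the two logarithms in (2) is at least 1 and changes by at most $\log t$. The second holds because $\beta(k)/k$ is decreasing.

Since $B/k_i\ge2^i$, the first inequality gives

$$\sum_{i:\,k_i\ge\Delta'^2}\mu(k_i,\Delta')\le2\sum_i\beta(k_i)=O(\beta(B)).$$

The scales below $\Delta'^2$ sum to at most $2\Delta'^2$, so the second inequality gives

$$\sum_{i:\,s<k_i<\Delta'^2}\mu(k_i,\Delta')\le\frac{2\Delta'^2}{s}\,\beta(s)\,2^{\Delta'^2/s}\le2\mu(s,2\Delta').$$

Hence $m=O(\mathcal M(2\Delta'))$, which is the claimed bound for a large enough $C$. There are $O(\log B)$ scales, and each step takes polynomial time by Lemmas 3–5. ∎

## Appendix H: Proof of Corollary 1

For part 1, the exponential factors in $\mathcal M(C\Delta)$ and $\mathcal M(\Delta/3)$ are bounded by constants. By (9), the term for $s$ is at most a constant times the term for $B$. Multiplying $\Delta$ by a constant changes $\log(2+B/\Delta^2)$ by at most a constant factor.

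For part 2, take $s=\lceil K\Delta^2/\log B\rceil$, where the constant $K$ satisfies $2\alpha+C^2/K<1$. For large $B$ we have $C\Delta\le s\le B$, and

$$\mu(s,C\Delta)\le s\,(1+\log B)\log(N/B)\,B^{C^2/K}=O\!\left(\frac{B\log(N/B)}{\log B}\right).$$

Both $\mu(B,C\Delta)$ and $\mu(B,\Delta)$ are of order $B\log(N/B)/\log B$. This gives the upper and lower bounds on the number of queries.

Now let $s'=\lfloor\Delta^2/(18\log B)\rfloor$. Then $\mu(s',\Delta/3)=\Omega(B^2\log(N/B))$. By Theorem 1, an attack with $O(B\log(N/B))$ queries must have $s>s'$.

For part 3, Theorem 1 requires $2^{\Omega(\Delta^2/B)}$ queries up to a constant factor. Theorem 2 uses at most $Bd\,2^{O(1+\Delta^2/B)}$. ∎

## Appendix I: Proof of Theorem 3

**The model.** Let $\Delta=\rho\sqrt B\ge1$. Keep the scales for which $\theta^{(i)}:=k_i/\Delta^2\ge\theta_0$. The scale $k_0=B$ is among them.

At each such scale, take the maps of Lemma 3 and the matrix of Lemma 4 with $\theta=\theta^{(i)}$. They define $n_i=Dm_0$ features $z\mapsto\Phi_{u,h_j(z)}$. By (9),

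$$n:=\sum_in_i=O\!\left(\frac{B\log(N/B)}{\log(1/\rho)}\right).$$

Include $\tau_i=\lceil n/(n_i\sqrt{\theta^{(i)}})\rceil$ copies of each feature of scale $i$. The numbers $\theta^{(i)}$ decrease geometrically and are at least $\theta_0$, so the total number of features is $p_0\le2n$. Call the resulting feature vector $\varphi(z)$.

Let $\xi(z)$ be pairwise independent uniform signs, and set

$$\psi(z)=\big(B^{-1/2}\mathbf 1_{p_0},\ \xi(z)\varphi(z)\big),\qquad p=2p_0.$$

Pairwise independence gives $\mathbb E\|\sum_{z\in S}\xi(z)\varphi(z)\|^2\le p_0B$. By Markov's inequality, with probability at least $0.95$,

$$\lambda:=\|\mathbf g\|\le\sqrt{21p_0B}\le5\sqrt{p_0B}.$$

All instances of Lemma 3 succeed except with probability $2/63$. Both events therefore hold with probability at least $0.9$, and we assume that they do.

**Restoring the norm.** The first $p_0$ coordinates of $\mathbf g$ equal $\sqrt B$. Let $\bar v$ be the mean of those coordinates of $\mathbf v$. Since $\|\lambda\mathbf v-\mathbf g\|\le\rho\lambda$, we have $|\lambda\bar v-\sqrt B|\le5\rho\sqrt B$.

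The estimate $\hat\lambda=\sqrt B/\bar v$ thus satisfies $|\hat\lambda/\lambda-1|\le10\rho\le1$. For $\mathbf e=\hat\lambda\mathbf v-\mathbf g$, this gives

$$\|\mathbf e\|\le\frac{\hat\lambda}{\lambda}\|\lambda\mathbf v-\mathbf g\|+\Big|\frac{\hat\lambda}{\lambda}-1\Big|\lambda\le12\rho\lambda,\qquad\text{so}\qquad\|\mathbf e\|^2\le7200\,n\Delta^2.$$

**Decoding.** Average the copies of each feature in $\hat\lambda\mathbf v$. The averaged error $\bar{\mathbf e}$ at scale $i$ satisfies

$$\frac{\|\bar{\mathbf e}\|^2}{n_i}\le\frac{\|\mathbf e\|^2}{\tau_in_i}\le7200\,\Delta^2\sqrt{\theta^{(i)}}.$$

Run the decoding loop of RHA, subtracting the signed features of $\hat S$. The residual is now $r_z=\xi(z)(\mathbf 1_S-\mathbf 1_{\hat S})_z$. It has entries in $\{0,\pm1\}$ and support $S\oplus\hat S$.

By Lemma 4, the $D$ tables at a scale with parameters $k$ and $\theta$ have in total at most

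$$D\Big(\frac{\gamma k}2+7200\,\Delta^2\theta^{5/8}\Big)=Dk\Big(\frac\gamma2+7200\,\theta^{-3/8}\Big)\le\gamma kD$$

wrong entries. Hence (3) holds, and the induction of Appendix G applies. It ends with fewer than $\theta_0\Delta^2=\theta_0\rho^2B$ mistakes.

**The converse.** The unit sphere in $\mathbb R^p$ has a $\rho$-net of size at most $(3/\rho)^p$. Let $\mathbf v$ be a net point nearest to $\mathbf g/\|\mathbf g\|$, and draw $S$ as in Appendix C with $k=B$. Inequality (4), with the randomness of the model included in $\omega$, gives

$$p\log\frac3\rho\ge\frac1{16}B\log\frac NB.\qquad∎$$
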